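\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tb}{\tilde\beta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Mutual information of the discretized nonlinear Schr\"odinger channel at large SNR without path integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Terekhov, Reznichenko and Turitsyn used path integrals to find the mutual information of the noisy nonlinear Schr\"odinger channel at large signal-to-noise ratio (SNR). We give a short rigorous derivation on their finite frequency grid. Their general formula is proved for any nonlinearity and any input of finite power and entropy. For a Gaussian input, the first nonlinear correction reduces to the variance of a phase factor along the fiber. When the input fills the grid we recover their finite-grid result, with a fourth-order remainder for an even number of modes. Their closed form for wideband noise is not correct as printed: an out-of-band term is missing, and the dispersion parameter is off by a factor of four. We prove the corrected formula, with a third-order remainder.
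\end{abstract}

\maketitle

\section{Introduction}

A field that propagates through a noisy medium gradually forgets its initial value. What the output $Y$ retains about the input $X$ is measured by the mutual information
\begin{equation}\label{MI}
I=H[Y]-H[Y|X]=H[X]-H[X|Y],
\end{equation}
where $H$ is the differential entropy. In a linear channel with $M$ complex modes and white Gaussian noise, a white Gaussian input gives $I=M\log(1+\SNR)$ \cite{Shannon}. In an optical fiber the Kerr effect couples the noise to the signal \cite{Mitra,Narimanov}, and one asks how this expression changes.

Terekhov, Reznichenko and Turitsyn \cite{TRT} studied the nonlinear Schr\"odinger equation (NLSE) with the input in $M$ modes and the noise in $M'\gg M$ modes. At large SNR they first obtained
\begin{equation}\label{TRT1}
I\approx H[X]-M+\langle\log\Lambda_1\rangle ,
\end{equation}
where $\Lambda_1$ is a normalization factor depending on the input. For a Gaussian input they then argued that $\Lambda_1$ can be computed with $M'=M$, and expanded its path integral to second order in the nonlinearity $\tg$. Their main result is
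\begin{equation}\label{TRT2}
I\approx M\log\SNR-M\frac{\tg^2}{3}\,g+O(\tg^4).
\end{equation}
The coefficient $g$ is found as a triple sum over the grid. In a last step this sum is replaced by a function of the dispersion parameter $\tb$,
\begin{equation}\label{gseries}
g(\tb)=4!\sum_{n=0}^\infty\frac{(-1)^n\tb^{2n}\left[(4n+2)!+(2n+1)!^2\right]}{2^{2n-1}(2n+4)!\,(4n+3)!\,(2n+1)^2}.
\end{equation}
The derivation is formal. Later work treated other pulse shapes and receivers, by path integrals or by expanding the correlators of the noise \cite{RT,RCST,RG}.

In this work we prove Eq.~(\ref{TRT1}) on every finite grid, for inputs of finite power and entropy. The two forms of Eq.~(\ref{MI}) give matching upper and lower bounds, so the output density is never computed. We then prove Eq.~(\ref{TRT2}), with the triple sum of Ref.~\cite{TRT}, for $M'=M$ even. Because the flow is symplectic, this takes only first-order perturbation theory and one Gaussian fourth moment.

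The same calculation covers all $M'\ge M$, with a remainder $O(\tg^3)$. It shows that Eq.~(\ref{TRT2}) with the function (\ref{gseries}) is false as printed. For $M'\gg M\gg1$ the coefficient is $g(4\tb)-h(\tb)$, where $h>0$ is given in Eq.~(\ref{h}). At zero dispersion this coefficient is $0$ rather than $1$.

Several ingredients are known. Linearization in the noise followed by backward propagation is used in Refs.~\cite{TRT,RT}, and a noise covariance accumulated along the fiber appears in Ref.~\cite{KM}. Conservation of phase volume and the entropy power inequality were applied to this channel by Yousefi, Kramer and Kschischang \cite{YKK}. Equation (\ref{TRT1}) has the form of the Fisher-information asymptotics of Clarke and Barron \cite{CB}. The logarithm of a positive symplectic matrix is the usual squeezing generator of optics \cite{ADMS}. Kramer \cite{Kramer} pointed out that per-sample models ignore information in the received waveform.

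Section~\ref{model} describes the channel and its linearization. In Section~\ref{entropy} we take the limit of large SNR. In Section~\ref{correction} we find the nonlinear correction and compare it with Ref.~\cite{TRT}. The Appendix, which the two theorems do not need, bounds the remainder uniformly in $M$.

\section{Channel model and its linearization at small noise power}\label{model}

The channel is
\[
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad 0\le z\le L,
\]
where $\eta$ is white Gaussian noise of power $Q$ per unit length and frequency. The input has bandwidth $W$ and spectral power density $P$. The dimensionless parameters are
\[
\ve^{-2}=\SNR=\frac{P}{QL},\qquad \tg=\gamma L\frac{PW}{2\pi},\qquad \tb=\beta LW^2 .
\]

We use the discretization in the Supplementary Materials of Ref.~\cite{TRT}. Time is periodic with period $T=2\pi M/W$, there are $M'\ge M$ samples, and $\partial_t^2$ is the second difference. Put $\zeta=z/L$ and $\psi=\sqrt{P/T}\sum_k a_k(\zeta)e^{-2\pi ikt/T}$, with all indices taken modulo $M'$. Then
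\begin{gather}
da=b(a)\,d\zeta+\ve\,dB,\qquad a(0)=X,\qquad Y=a(1),\label{SDE}\\
b_k(a)=i\lambda_ka_k+\frac{i\tg}{M}\sum_{k_1+k_2-k_3=k}a_{k_1}a_{k_2}\bar a_{k_3},\qquad
\lambda_k=\tb\Big(\frac{M'}{\pi M}\Big)^2\sin^2\frac{\pi k}{M'} .\label{drift}
\end{gather}
The $B_k$ are independent complex Brownian motions, independent of $X$, with $\langle|B_k(\zeta)|^2\rangle=\zeta$. Angle brackets denote expectation. The input vanishes outside the band $\cW=\{-M/2\le k<M/2\}$, and $H[X]$ is the entropy of its $M$ in-band components. As in Ref.~\cite{TRT}, all $M'$ output modes are observed.

We regard $\mathbb C^{M'}$ as $\mathbb R^{2M'}$, so transposes, traces and determinants are the real ones. On vectors and matrix blocks, the subscripts $1$ and $2$ refer to $\cW$ and its complement. The corresponding projectors are $\Pi_1$ and $\Pi_2$.

{\it The noiseless flow.} Let $\Phi_\zeta$ be the flow of $b$, and let $J(\zeta)$ be its Jacobian matrix at the input $x$. Since $\mathrm{Re}\sum_k\bar a_kb_k(a)=0$, the flow preserves $|a|$. The derivative of $b$ is $b'(a)=iA+\mathcal C$, where $A$ is a Hermitian matrix and
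\begin{equation}\label{C}
(\mathcal Cv)_k=\frac{i\tg}{M}\sum_l\ \sum_{k_1+k_2=k+l}a_{k_1}a_{k_2}\,\bar v_l .
\end{equation}
The operator $iA$ is antisymmetric and commutes with multiplication by $i$. The operator $\mathcal C$ is symmetric and anticommutes with $i$. Hence $\partial_\zeta J=b'J$ and $J(0)=1$ give
\begin{equation}\label{J}
J^TiJ=i,\qquad \det J=1,\qquad \partial_\zeta(J^TJ)=2J^T\mathcal CJ,\qquad \|J^{\pm1}\|\le e^{c_0|\tg||x|^2},
\end{equation}
where $c_0$ depends only on the grid. Define
\begin{equation}\label{K}
\Sigma(x)=\int_0^1(J^TJ)^{-1}d\zeta,\qquad K(x)=\Sigma(x)^{-1}.
\end{equation}
The last bound in Eq.~(\ref{J}) implies
\begin{equation}\label{crude}
|\log\det K_{11}|\le4Mc_0|\tg||x|^2 .
\end{equation}

{\it The noise.} Assume $\langle|X|^2\rangle<\infty$ and $\ve\le1$. Constants $c$ may depend on the grid, $\tb$ and $\tg$, but not on $x$ or $\ve$. Put $\rho=\max_\zeta|a(\zeta)|$ and $B_*=\max_\zeta|B(\zeta)|$.

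By It\^o's formula, $|a|^2$ obeys the same squared Bessel equation as for $b=0$. So the solution of Eq.~(\ref{SDE}) does not explode, and given $X=x$ the variable $\rho$ has the law of $\max_\zeta|x+\ve B(\zeta)|$. In particular, $\rho^2$ is uniformly integrable in $\ve$. For fixed $x$, each exponential moment of $\rho^2$ stays bounded as $\ve\to0$.

Introduce the rescaled deviation $\varkappa$ and the back-propagated output $U$:
\[
a(\zeta)=\Phi_\zeta(X)+\ve\varkappa(\zeta),\qquad U=\Phi_1^{-1}(Y)=X+\ve\xi .
\]
On the ball of radius $\rho$, the maps $b$ and $\Phi_1^{-1}$ have Lipschitz constants at most $c(1+\rho^2)$ and $e^{c\rho^2}$. Gronwall's inequality therefore gives
\begin{equation}\label{gronwall}
\max_\zeta|\varkappa(\zeta)|+|\xi|\le e^{c(1+\rho^2)}B_* .
\end{equation}
Thus $\log(1+|\xi|)$ is uniformly integrable. So is $\log(1+|U|)$, since $|U|\le\rho$.

Now fix $X=x$. By Taylor's formula, $d\varkappa=b'(\Phi_\zeta)\varkappa\,d\zeta+r\,d\zeta+dB$ with $|r|\le c\ve\rho|\varkappa|^2$. Variation of constants and Eq.~(\ref{gronwall}) give
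\begin{equation}\label{lin}
\tilde\xi\equiv J(1)^{-1}\varkappa(1)=\int_0^1J^{-1}(dB+r\,d\zeta),\qquad \int_0^1\langle|r|^2\rangle\,d\zeta=O(\ve^2).
\end{equation}
Therefore $\tilde\xi$ converges in mean square to
\[
\xi^0=\int_0^1J^{-1}dB ,
\]
a Gaussian vector with covariance $\Sigma(x)/2$. Since $\Phi_1^{-1}$ is smooth, $\xi-\tilde\xi\to0$ in probability. This holds for every $x$, so $\xi\to\xi^0$ in probability for random $X$ as well.

\section{Entropies and mutual information at large SNR}\label{entropy}

In this section we also assume that $H[X]$ is finite. We write $D$ for relative entropy and use three standard facts.

(a) $D$ does not increase when both measures are mapped by the same function. It is jointly lower semicontinuous under weak convergence \cite{DE}.

(b) For an adapted process $r$, the relative entropy of the law of the path $B+\int r\,d\zeta$ with respect to that of $B$ is at most $\int_0^1\langle|r|^2\rangle d\zeta$. This is the Girsanov--F\"ollmer bound \cite{Lehec}, in our normalization of $B$.

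(c) For independent vectors in $\mathbb R^{2M'}$ with finite entropies and second moments, $e^{H[V+V']/M'}\ge e^{H[V]/M'}+e^{H[V']/M'}$. This is the entropy power inequality \cite{CT}.

Fact (a) has the following consequence. Suppose $(V_\ve,Z_\ve)\to(V,Z)$ in law, $V_\ve\in\mathbb R^n$, and $\log(1+|V_\ve|)$ is uniformly integrable. Then
\begin{equation}\label{usc}
\limsup H[V_\ve|Z_\ve]\le H[V|Z].
\end{equation}
Indeed, take the probability density $q(v)\propto(1+|v|)^{-n-1}$ and write
\[
H[V_\ve|Z_\ve]=-\langle\log q(V_\ve)\rangle-D(P_{V_\ve,Z_\ve}\|\,q\otimes P_{Z_\ve}).
\]
The first term converges, and (a) applies to the second.

{\it The conditional entropy.} Fix $X=x$. The vectors $\xi$ and $\tilde\xi$ are related by a volume-preserving diffeomorphism, so they have equal entropies. If $p_x$ is the Gaussian density of $\xi^0$, then
\begin{equation}\label{pointwise}
H[\xi|X=x]=-\langle\log p_x(\tilde\xi)\rangle-D(P_{\tilde\xi}\|p_x)\longrightarrow H[\xi^0|X=x].
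\end{equation}
Here the first term converges because $\log p_x$ is quadratic. The second is $O(\ve^2)$ by (a), (b) and Eq.~(\ref{lin}).

To average over $x$ we use the bound $H[\xi|X=x]\ge M'\log\pi e$ of Ref.~\cite{YKK}, which can be proved as follows. Replace $B(\zeta)$ in Eq.~(\ref{SDE}) by the step function $B(\lfloor N\zeta\rfloor/N)$. The flow between the steps preserves entropy, so by (c) the output has entropy at least $M'\log(\pi e\ve^2)$. Its second moment is $|x|^2+M'\ve^2$. As $N\to\infty$ it converges to $Y$ almost surely, because the driving paths converge uniformly and $b$ is locally Lipschitz. By Eq.~(\ref{usc}) the bound passes to $Y$, and rescaling gives the claim.

Fatou's lemma and Eq.~(\ref{pointwise}) now yield
\begin{equation}\label{fatou}
\liminf H[\xi|X]\ge H[\xi^0|X].
\end{equation}

{\it The mutual information.} We may replace $Y$ in Eq.~(\ref{MI}) by $U$, whose components are $U_1=X+\ve\xi_1$ and $U_2=\ve\xi_2$. Taking the powers of $\ve$ out of the entropies gives two exact expressions:
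\begin{equation}\label{two}
I-M\log\SNR=H[U_1,\xi_2]-H[\xi|X]=H[X]-H[\xi_1|U_1,\xi_2].
\end{equation}
Recall that $(U_1,\xi)\to(X,\xi^0)$ in probability. By Eqs.~(\ref{usc}) and (\ref{fatou}), the upper limit of the first expression is at most
\[
H[X,\xi_2^0]-H[\xi^0|X]=H[X]-H[\xi_1^0|X,\xi_2^0].
\]
By Eq.~(\ref{usc}), the lower limit of the second expression is at least this same number. Given $X$ and $\xi_2^0$, the vector $\xi_1^0$ is Gaussian with covariance $(K_{11})^{-1}/2$. All the Gaussian entropies here are integrable over $X$ by Eq.~(\ref{J}). We have proved the following.

\begin{theorem}\label{T1}
Fix $M'\ge M$, $\tb$ and $\tg$ in the channel (\ref{SDE}), and an input law with finite $\langle|X|^2\rangle$ and finite $H[X]$. As $\SNR\to\infty$,
\begin{equation}\label{general}
I=H[X]-M+\langle\log\Lambda_1\rangle+o(1),\qquad \Lambda_1=\Big(\frac{\SNR}{\pi}\Big)^{M}\sqrt{\det K_{11}(X)} .
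\end{equation}
\end{theorem}

This is Eq.~(\ref{TRT1}) in our units. The matrix $K$, which Ref.~\cite{TRT} defines through a boundary value problem, is given explicitly by Eq.~(\ref{K}).

\section{Nonlinear correction for the Gaussian input}\label{correction}

Let the $X_k$, $k\in\cW$, be independent standard complex Gaussian variables. Then $H[X]=M\log\pi e$, and Theorem~\ref{T1} gives
\begin{equation}\label{Delta}
\Delta\equiv\lim_{\SNR\to\infty}\big(I-M\log\SNR\big)=\tfrac12\langle f(\tg,X)\rangle,\qquad
f=\log\det K_{11}=\log\det\Sigma_{22}-\log\det\Sigma .
\end{equation}
The last equality is the Schur determinant formula. For $M'=M$ the term with $\Sigma_{22}$ is absent. We expand $f$ in $\tau=|\tg||x|^2$, at first for $\tau\le1$.

{\it The correction is a variance.} Write $J^TJ=e^{-S(\zeta)}$ with $S$ symmetric. By Eq.~(\ref{J}), $S=O(\tau)$. The matrix $J^TJ$ is symplectic, that is, $i^{-1}e^{-S}i=e^{S}$. Hence $S$ anticommutes with $i$. Its diagonal blocks do too, so they are traceless.

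Let a hat denote the average over $\zeta\in[0,1]$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. We have $\Sigma=1+\hat S+\frac12\int_0^1S^2d\zeta+O(\tau^3)$. For $\Pi=1$ or $\Pi=\Pi_2$, with the determinant taken on the range of $\Pi$, it follows that
\[
\log\det(\Pi\Sigma\Pi)=\frac12\int_0^1\|\Pi S\|_2^2\,d\zeta-\frac12\|\Pi\hat S\Pi\|_2^2+O(\tau^3).
\]
Subtracting the two cases gives
\begin{equation}\label{variance}
f=-\frac12\int_0^1\|\Pi_1(S-\hat S)\|_2^2\,d\zeta+\frac12\|\hat S_{12}\|_2^2+O(\tau^3).
\end{equation}
There is no term linear in $S$, so we need $S$ only to first order.

To find it, insert $J=e^{i\lambda\zeta}+O(\tau)$ and $\Phi_\zeta(x)=e^{i\lambda\zeta}x+O(\tau|x|)$ into $\partial_\zeta e^{-S}=2J^T\mathcal CJ$. Here $\lambda=\mathrm{diag}(\lambda_k)$. We get $(Sv)_k=\sum_ls_{kl}\bar v_l$ with
\begin{equation}\label{s}
s_{kl}=-\frac{2i\tg}{M}\sum_{k_1+k_2=k+l}x_{k_1}x_{k_2}\,\phi_\mu(\zeta)+O(\tau^2),\qquad
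\phi_\mu=\frac{e^{2i\mu\zeta}-1}{2i\mu},\qquad
\mu=\frac{\lambda_{k_1}+\lambda_{k_2}-\lambda_k-\lambda_l}{2}.
\end{equation}
Equations (\ref{variance}) and (\ref{s}) give $f$ as an explicit term proportional to $\tg^2$, with error $O(\tau^3)$. By Eq.~(\ref{crude}) the same error bound holds for $\tau>1$. We may therefore average over $X$.

The map $v\mapsto s\bar v$ has squared Hilbert--Schmidt norm $2\sum|s_{kl}|^2$. For symmetric coefficients $c_{k_1k_2}$, the Gaussian fourth moment is $\langle|\sum c_{k_1k_2}X_{k_1}X_{k_2}|^2\rangle=2\sum|c_{k_1k_2}|^2$. Hence, with $l=k_1+k_2-k$,
\begin{equation}\label{avg}
\Delta=-\frac{4\tg^2}{M^2}\sum_{k_1,k_2,k\in\cW}\Big[\int_0^1|\phi_\mu-\hat\phi_\mu|^2d\zeta-\mathbf 1_{l\notin\cW}\,|\hat\phi_\mu|^2\Big]+O(\tg^3).
\end{equation}
The phase factor $e^{2i\mu\zeta}$ has modulus one and mean $e^{i\mu}\sin\mu/\mu$. So the variance of $\phi_\mu$ is $F(\mu)/12$, and $|\hat\phi_\mu|^2=F_1(\mu)/12$, where
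\begin{equation}\label{F}
F(\mu)=3\,\frac{\mu^2-\sin^2\mu}{\mu^4},\qquad F_1(\mu)=3\,\frac{\mu^2-\mu\sin2\mu+\sin^2\mu}{\mu^4},\qquad F(0)=1,\quad F_1(0)=3 .
\end{equation}

{\it The cubic term.} The function $f$ is smooth, and rescaling the field gives $f(\tg,x)=f(\tg|x|^2,x/|x|)$. Its third Taylor polynomial in $\tg$ therefore has error $O(\tau^4)$ for $\tau\le1$, and by Eq.~(\ref{crude}) for all $\tau$. So the remainder in Eq.~(\ref{avg}) is $O(\tg^4)$ whenever $\Delta$ is even in $\tg$.

Complex conjugation of Eq.~(\ref{SDE}) replaces $(\lambda,\tg)$ by $(-\lambda,-\tg)$. This proves evenness for $\tb=0$. If $M'=M$ is even, then $-\lambda_{k+M/2}=\lambda_k-\tb/\pi^2$. Shifting all indices by $M/2$ and multiplying the field by $e^{i\tb\zeta/\pi^2}$ then restores $\lambda$. These operations preserve the laws of the input and the noise, so $\Delta$ is again even. We have proved the following.

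\begin{theorem}\label{T2}
Fix $M'\ge M$ and $\tb$ in the channel (\ref{SDE}), and take the standard Gaussian input on $\cW$. As $\tg\to0$,
\begin{gather}
\lim_{\SNR\to\infty}\big(I-M\log\SNR\big)=-M\frac{\tg^2}{3}\,G+O(\tg^3),\label{main}\\
G=\frac1{M^3}\sum_{k_1,k_2,k\in\cW}\big[F(\mu)-\mathbf 1_{l\notin\cW}\,F_1(\mu)\big].\label{G}
\end{gather}
Here $l=k_1+k_2-k$ modulo $M'$, and $\mu$ is defined in Eq.~(\ref{s}). The remainder is $O(\tg^4)$ if $M'=M$ is even, or if $\tb=0$.
\end{theorem}

For $M'=M$ the term with $F_1$ is absent. Then $G$ is exactly the triple sum in the Supplementary Materials of Ref.~\cite{TRT}, with frequencies measured in units of $W$.

{\it The wideband limit.} Let $M\to\infty$ and $M'/M\to\infty$ in Eq.~(\ref{G}). Then $\lambda_k=\tb k^2/M^2+o(1)$ uniformly for $|k|\le3M/2$, so $\mu=-\tb(k_1-k)(k_2-k)/M^2+o(1)$. The part of $G$ containing $F$ is a Riemann sum, and it tends to
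\begin{equation}\label{gint}
\int_{[0,1]^3}F\big(\tb(x_1-x_3)(x_2-x_3)\big)\,d^3x=g(4\tb).
\end{equation}
The equality follows by termwise integration, as in Ref.~\cite{TRT}. One uses $F(\mu)=4!\sum_n(-1)^n(2\mu)^{2n}/(2n+4)!$ and
\[
\int_{[0,1]^3}(x_1-x_3)^{2n}(x_2-x_3)^{2n}d^3x=\int_0^1\frac{[y^{2n+1}+(1-y)^{2n+1}]^2}{(2n+1)^2}\,dy=\frac{2[(4n+2)!+(2n+1)!^2]}{(2n+1)^2(4n+3)!}.
\]

For the part containing $F_1$, put $y_j=x_j-x_3$. The fourth frequency $x_3+y_1+y_2$ can leave $[0,1]$ only if $y_1y_2>0$. For $y_1,y_2>0$ this happens on an interval of $x_3$ of length $\min(y_1,y_2,1-y_1,1-y_2)$, and the negative case is symmetric. Thus
\begin{equation}\label{h}
G\to G_\infty(\tb)=g(4\tb)-h(\tb),\qquad
h(\tb)=2\int_{[0,1]^2}\min(y_1,y_2,1-y_1,1-y_2)\,F_1(\tb y_1y_2)\,d^2y .
\end{equation}

{\it Large dispersion.} Under the uniform measure on the cube, the pair $(y_1,y_2)$ has density $1-\max(|y_1|,|y_2|)$ for $y_1y_2>0$, and $(1-|y_1|-|y_2|)_+$ for $y_1y_2<0$. So $w=|y_1y_2|$ has, on $(0,1)$, the density
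\[
2\int_w^1\big[1-\max(y,w/y)+(1-y-w/y)_+\big]\frac{dy}{y}=-4\log w-8+O(\sqrt w).
\]
The same estimate holds for $w>1$, where the density is zero. The corresponding weight of $w$ in $h$ is at most $4\int_{\sqrt w}^1w\,y^{-2}dy\le4\sqrt w$. Both $F$ and $F_1$ are $O((1+\mu^2)^{-1})$. As $\tb\to+\infty$ we therefore have $h=O(\tb^{-3/2})$ and
\[
g(4\tb)=\frac4{\tb}\int_0^\infty\big(\log\tb-\log\mu-2\big)F(\mu)\,d\mu+O(\tb^{-3/2}).
\]
From $F(\mu)=4\int_0^1(1-y)^3\cos(2\mu y)\,dy$ we get the Mellin transform
\[
\int_0^\infty\mu^{\sigma-1}F(\mu)\,d\mu=\frac{12\pi\,2^{-\sigma}}{\sin(\pi\sigma/2)\,\Gamma(5-\sigma)},
\]
first for $0<\sigma<1$ and then, by analyticity, for $0<\sigma<2$. At $\sigma=1$ its value is $\pi$ and its logarithmic derivative is $11/6-\gamma_E-\log2$, where $\gamma_E$ is Euler's constant. Hence
\begin{equation}\label{large}
G_\infty(\tb)=\frac{4\pi}{\tb}\Big(\log(2\tb)+\gamma_E-\frac{23}{6}\Big)+O(\tb^{-3/2}).
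\end{equation}
This is the asymptotic formula of Ref.~\cite{TRT} with $4\tb$ in place of $\tb$.

{\it Comparison with the printed result.} Equation (\ref{h}) differs from the coefficient $g(\tb)$ of Ref.~\cite{TRT} in two ways.

The first is the argument $4\tb$. In Ref.~\cite{TRT} a factor $1/4$ enters when the triple sum is replaced by an integral, and Eq.~(\ref{gint}) has no such factor. The printed function is not the limit of the sum with $M'=M$ either. For $M'=M\ge3$ the mean of $\mu^2$ over the triples is $\tb^2/(8\pi^4)$. This gives $G=1-\tb^2/(60\pi^4)+O(\tb^4)$, whereas $g(\tb)=1-\tb^2/3600+O(\tb^4)$.

The second is the term $h$. The reduction to $M'=M$ in Ref.~\cite{TRT} treats in-band and out-of-band fluctuations as uncoupled. They are coupled by the block $S_{12}$, which is of first order in $\tg$. The out-of-band output therefore tells the receiver something about the in-band noise.

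The effect is easiest to see at $\tb=0$. Let $\theta$ be the fraction of triples with $l\in\cW$, so that $G=3\theta-2$. For $M'\ge2M-1$ there are $M^2+2\sum_{j<M}j^2=(2M^3+M)/3$ such triples. Thus
\begin{equation}\label{counter}
G=1\quad(M'=M),\qquad\qquad G=M^{-2}\quad(M'\ge2M-1).
\end{equation}
So with wideband noise, Eq.~(\ref{TRT2}) with $g(0)=1$ fails for every $M\ge2$.

Equation (\ref{counter}) can be checked without Eq.~(\ref{variance}). At $\tb=0$ the matrix $K$ is block diagonal in the time samples. In the amplitude and phase directions of a sample with nonlinear phase $\nu$, its block is
\[
\frac1{1+\nu^2/3}\begin{pmatrix}1+4\nu^2/3&\nu\\ \nu&1\end{pmatrix},\qquad\langle\nu^2\rangle=2\tg^2 .
\]
For $M'=M$ this gives $\Delta/M=-\frac12\langle\log(1+\nu^2/3)\rangle$, the per-sample result of Ref.~\cite{TRKT}. In general $K$ must be restricted to the band before the determinant is taken. To second order, the scalar part of the block contributes $\langle\nu^2\rangle/3$ to $\Delta/M$, and the traceless part contributes $-\theta\langle\nu^2\rangle/2$. Their sum is $-\tg^2(3\theta-2)/3$, as required.

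{\it Range of validity.} The limit $\SNR\to\infty$ is taken first, on a fixed grid. The wideband limit (\ref{h}) is a statement about the coefficient $G$. When $\tb$ and $M'/M$ stay bounded, the Appendix shows that the remainders in Theorem~\ref{T2}, divided by $M$, are uniform in $M$. The expansion then applies to the spectral efficiency $I/M$ as well.

Outside the two symmetric cases of Theorem~\ref{T2} we do not claim that the cubic term vanishes. Reference \cite{TRT} omits this term without calculating it, and terms proportional to $\tb\tg^3$ do occur for the receivers of Refs.~\cite{RT,RG}.

\section{Conclusion}

On a finite grid, the large-SNR mutual information of the NLSE channel is determined by the input law and the matrix $\int_0^1(J^TJ)^{-1}d\zeta$. For a Gaussian input, the first nonlinear loss is the variance of the squeezing $S$ along the fiber. This gives the finite-grid result of Ref.~\cite{TRT} without an Euler--Lagrange problem, a factorization of path integrals, or second-order Wick contractions. If the noise and the receiver occupy a wider band than the input, part of the loss is recovered. In the wideband limit the recovery is complete at order $\tg^2$ for zero dispersion, and it is negligible for large dispersion.

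\appendix*
\section{Uniformity of the remainder}

Let $d=|\tb|(M'/\pi M)^2$. We show that $\langle|\partial_{\tg}^mf|\rangle\le CM'$ for $1\le m\le4$ and $|\tg|\le\gamma_0$, where $C$ and $\gamma_0>0$ depend only on an upper bound for $d$. Taylor's formula with integral remainder then bounds the two remainders in Theorem~\ref{T2} by $CM'|\tg|^3$ and $CM'\tg^4$.

We work with the noiseless time samples $u_j=M^{-1/2}\sum_k(\Phi_\zeta(X))_ke^{-2\pi ijk/M'}$. This change of variables is a multiple of a unitary map. Each $u_j(0)$ is standard complex Gaussian, and
\[
\partial_\zeta u_j=i(Eu)_j+i\tg|u_j|^2u_j ,
\]
where the matrix $|E|=(|E_{jk}|)$ has row and column sums at most $d$. The nonlinear term only rotates phases, so $|u_j(\zeta)|\le w_j\equiv\sum_k(e^{|E|})_{jk}|u_k(0)|$.

Let $p$ be a positive integer. By the H\"older and Minkowski inequalities, any product of $n$ of the variables $w_j^2$ has $L^p$ norm at most $e^{2dn}((pn)!)^{1/p}\le(pe^{2d})^nn!$. By the Dyson series, the norms of the $2\times2$ blocks of the propagator $J(\zeta)J(\zeta')^{-1}$ are bounded by the entries of $R=\exp(|E|+3|\tg|\,\mathrm{diag}\,w_j^2)$. Expanding this exponential gives
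\[
\|R_{jk}\|_{L^p}\le(e^{|E|})_{jk}\sum_{n\ge0}(3p|\tg|e^{2d})^n\le2(e^{|E|})_{jk}\qquad\text{if }6p|\tg|e^{2d}\le1 .
\]

Call a random matrix {\it local} if, for each $p$ and all sufficiently small $|\tg|$, the $L^p$ norms of its blocks have bounded row and column sums. The threshold and the bound may depend only on $p$ and the bound for $d$. The propagator is local. By H\"older's inequality, products of local matrices are local, and local matrices preserve the class of vectors whose entries are bounded in each $L^p$.

By Duhamel's formula, $\partial_{\tg}^mu$ is an integral of the propagator applied to a pointwise polynomial in lower derivatives of $u$ and $\bar u$. Likewise, $\partial_{\tg}^mJ$ is a sum of integrals of products of three factors: the propagator, a block diagonal polynomial in $u$, $\bar u$ and their derivatives, and a lower derivative of $J$. By induction, the derivatives of $J$ are local. So are those of $J^{-1}=-iJ^Ti$ and of $\Sigma$.

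A local matrix $V$ satisfies $\langle\mathrm{tr}(V^TV)^4\rangle\le CM'$, and so does its block $V_{22}$. The same bound holds for $\Sigma^{-1}$ and $(\Sigma_{22})^{-1}$. Indeed, operator convexity of the inverse gives $0<\Sigma^{-1}\le\int_0^1J^TJ\,d\zeta$ and $(\Sigma_{22})^{-1}\le(\Sigma^{-1})_{22}$. By Eq.~(\ref{Delta}), for $1\le m\le4$ the derivative $\partial_{\tg}^mf$ is a fixed finite sum of traces of products of at most eight such matrices. H\"older's inequality for Schatten norms completes the proof.

\end{document}
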